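\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\nt}{n_{\mathrm t}}
\newcommand{\nr}{n_{\mathrm r}}
\newcommand{\nts}{n_{\mathrm t,s}}
\newcommand{\ntone}{n_{\mathrm t,1}}
\newcommand{\nttwo}{n_{\mathrm t,2}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\Z}{\bm Z}
\newcommand{\V}{\bm V}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{A Volume Proof of the Pre-Log Region of\\ Pilot-Assisted Nearest Neighbour Decoding for\\ Bandlimited Fading Multiple-Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

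\begin{abstract}
We consider a noncoherent two-user multiple-input multiple-output (MIMO) multiple-access channel (MAC) whose fading coefficients are independent stationary Gaussian processes with a common bandlimited spectral density. Asyhari, Koch and Guill\'en i F\`abregas found the pre-log region achieved on this channel by Gaussian codebooks, periodic pilots, linear interpolation over a sufficiently long window, and nearest neighbour decoding. We give a short, self-contained proof of their theorem. Achievability follows from the volume of a Euclidean ball, with no generalised mutual information, no formula for the optimal interpolation error and no random-matrix moments. We also prove the matching converse for this random-coding scheme, for every fixed pilot period.
\end{abstract}

\section{Introduction and Channel Model}
\label{sec:intro}

We consider two users who send independent messages to a common receiver over MIMO fading channels whose realisations are unknown to all three. The receiver estimates the fading from pilots and then decodes as if the estimates were exact. For bandlimited Gaussian fading, Asyhari, Koch and Guill\'en i F\`abregas \cite[Th.~1]{AKG-MAC} determined how fast the rates of this scheme can grow with the logarithm of the signal-to-noise ratio (SNR). Their proof, outlined in \cite{AKG-MAC} and developed in \cite{AKG-journal}, analyses the generalised mutual information (GMI).

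In this paper, we prove the same theorem by a volume argument. With frequent enough pilots, the estimation errors add only a bounded amount to the noise power. An incorrect codeword of length $n$ can therefore win only if the estimated channel maps it to within $O(\sqrt n)$ of the output. At most time instants, an estimated channel of rank $d$ stretches $d$ input coordinates by a factor of order $\sqrt{\SNR}$. Hence almost $dn$ coordinates of that codeword must fall in a ball of radius $O(\sqrt{n/\SNR})$. The volume of this ball is roughly $\SNR^{-dn}$, which gives pre-log $d$ per data symbol.

The model is that of \cite{AKG-MAC}. User $s\in\{1,2\}$ has $\nts$ antennas and the receiver has $\nr$. We put $\nt\triangleq\ntone+\nttwo$ and number the transmit antennas $1,\dots,\nt$, beginning with those of user~1. The output at time $k\in\mathbb Z$ is
\begin{equation}
\label{eq:channel}
\Y_k=\sqrt{\SNR}\,\HH_k\X_k+\Z_k ,
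\end{equation}
where $\X_k\in\mathbb C^{\nt}$ stacks the users' inputs $\X_{1,k}$ and $\X_{2,k}$, and $\HH_k=(\HH_{1,k},\HH_{2,k})$ is the $\nr\times\nt$ fading matrix.

Call a vector \emph{standard Gaussian} if its entries are independent and identically distributed (i.i.d.) circularly-symmetric complex Gaussians of unit variance. The noise vectors $\Z_k$ are i.i.d.\ standard Gaussian. The $\nr\nt$ entries $\{H_k(r,t),k\in\mathbb Z\}$ of the fading are independent, stationary, circularly-symmetric Gaussian processes of unit variance, with
\begin{equation}
\label{eq:psd}
\Ex\bigl[H_{k+j}(r,t)H_k^*(r,t)\bigr]=\int_{-1/2}^{1/2}e^{i2\pi j\lambda}f_H(\lambda)\,d\lambda .
\end{equation}
The density $f_H$ is positive on $[-\lambda_D,\lambda_D]$ and zero elsewhere, where $0<\lambda_D<1/2$. Fading, noise and inputs are mutually independent. Logarithms are natural.

\section{Transmission Scheme}
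\label{sec:scheme}

The \emph{joint-transmission scheme} of \cite{AKG-MAC} has two integer parameters, a pilot period $L>\nt$ and a window size $T\geq1$. Time is divided into frames of length $L$. In slot $t\leq\nt$ of each frame, antenna $t$ sends the pilot symbol $1$ and all other antennas are silent. In the other $L-\nt$ slots, both users send data.

A codeword consists of $n=B(L-\nt)$ vectors and occupies $B$ consecutive frames. We write $\cD$ for the set of these $n$ data times. The pilots continue on both sides of the codeword, so that every data time has $T$ earlier and $T$ later pilots from each antenna. The total duration is $n'=L(B+2T-2)+\nt$, so for fixed $L$ and $T$,
\begin{equation}
\label{eq:fraction}
\lim_{n\to\infty}\frac{n}{n'}=1-\frac{\nt}{L}.
\end{equation}

User $s$ has $\lfloor e^{n'R_s}\rfloor$ equiprobable messages. The rate $R_s\geq0$ is thus counted per channel use, pilots included. All vectors in the two codebooks are independent and standard Gaussian. We denote by $\X_k(m)$ the stacked input for the message pair $m=(m_1,m_2)$.

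Let $k\in\cD$, and let $k-\ell$ be the time of the most recent pilot from antenna $t$, so that $1\leq\ell\leq L-1$. The receiver forms the matrix $\hat\HH_k$ with entries
\begin{equation}
\label{eq:estimator}
\hat H_k(r,t)=\frac{1}{\sqrt{\SNR}}\sum_{j=1-T}^{T}a_j\,Y_{k-\ell+jL}(r),
\end{equation}
where the weights $a_j$ minimise the mean-squared error.\footnote{The estimator in \cite{AKG-MAC} may also use the pilots of the other antennas. Those outputs have zero mean and are independent of $H_k(r,t)$ and of the outputs in \eqref{eq:estimator}, so they receive zero weight.} By stationarity, the weights depend on $(k,r,t)$ only through $\ell$. The decoder returns the pair $m$ that minimises
\begin{equation}
\label{eq:metric}
D(m)\triangleq\sum_{k\in\cD}\bigl\|\Y_k-\sqrt{\SNR}\,\hat\HH_k\X_k(m)\bigr\|^2 .
\end{equation}
A tie counts as an error.

\section{The MAC Pre-Log}
\label{sec:prelog}

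For given $L$ and $\SNR$, a rate pair is \emph{achievable} if, for some $T$, the error probability averaged over the codebooks vanishes as $n\to\infty$. A pair of pre-logs $(\Pi_1,\Pi_2)$ is achievable if, for some fixed $L$, there are achievable rate pairs with
\begin{equation}
\label{eq:prelog}
\lim_{\SNR\to\infty}\frac{R_s(\SNR)}{\log\SNR}=\Pi_s,\qquad s=1,2.
\end{equation}
The \emph{pre-log region} is the closed convex hull of these pairs. The window may depend on the SNR, as it does in \cite{AKG-MAC}, where $T$ tends to infinity before the SNR does. Our bounds hold at every sufficiently large SNR, so an upper limit in \eqref{eq:prelog} gives the same region.

For a single user with one receive antenna and a peak-power constraint, the capacity pre-log is $1-2\lambda_D$. This is due to Lapidoth \cite{Lapidoth05} for one transmit antenna and to Koch and Lapidoth \cite{KochLapidoth} for several. Etkin and Tse \cite{EtkinTse} gave a lower bound for MIMO channels. It was shown in \cite{AKG-ISIT} that pilots and nearest neighbour decoding attain these values when $1/(2\lambda_D)$ is an integer. The two-user result is the following.

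\begin{theorem}[Asyhari, Koch and Guill\'en i F\`abregas]
\label{th:main}
For the channel of Section~\ref{sec:intro}, let
\begin{equation*}
L^*\triangleq\Bigl\lfloor\frac{1}{2\lambda_D}\Bigr\rfloor,\qquad
\alpha\triangleq\max\Bigl(0,\,1-\frac{\ntone+\nttwo}{L^*}\Bigr).
\end{equation*}
The pre-log region of the joint-transmission scheme consists of the nonnegative pairs $(\Pi_1,\Pi_2)$ satisfying
\begin{equation}
\label{eq:region}
\begin{aligned}
\Pi_1&\leq\alpha\min(\nr,\ntone),\\
\Pi_2&\leq\alpha\min(\nr,\nttwo),\\
\Pi_1+\Pi_2&\leq\alpha\min(\nr,\ntone+\nttwo).
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Sections~\ref{sec:direct} and~\ref{sec:converse}.
\end{IEEEproof}

\begin{remark}
The proof in \cite[Sec.~V]{AKG-MAC} concerns achievability, and Section~\ref{sec:direct} replaces all of it. The outer bound for $L=L^*$ is observed in \cite[Rem.~1]{AKG-MAC}, and periods $L>L^*$ are discussed in \cite{AKG-journal}. We include Section~\ref{sec:converse} so that both inclusions are proved here. It is a converse for this scheme, not for the capacity region.
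\end{remark}

\section{Volume Bound vs.\ GMI}
\label{sec:discussion}

The argument of \cite{AKG-MAC} starts from the GMI expression of \cite{LapidothShamai,Weingarten}. It evaluates a conditional log moment-generating function of the metric and selects a value of its parameter. It then lets $T\to\infty$, using the exact interpolation error from \cite{Ohno}, the limiting Gaussian law of the estimates and the portmanteau lemma. Finally, it needs the expected log-determinant of a Wishart matrix to be finite, and it obtains the sum rate from the single-user analysis \cite{AKG-ISIT}.

None of these steps appears below. One trial interpolator bounds the error of the optimal one at a finite $T$. The law of the estimates is never computed, and the only fact used about random matrices is that a square Gaussian matrix is almost surely invertible. One volume bound then covers all three error events. Beyond elementary facts, the achievability proof cites only Fej\'er's theorem and the ergodic theorem for i.i.d.\ sequences. The GMI does give sharper rates at finite SNR, but Theorem~\ref{th:main} does not need them.

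The ingredients are classical. Bounding error probabilities by volumes goes back to Shannon \cite{Shannon}. Lapidoth \cite{Lapidoth96} showed that the rate of nearest neighbour decoding with Gaussian codebooks depends on independent additive noise only through its power. Lapidoth and Shamai \cite{LapidothShamai} identified $1/\SNR$ as the relevant scale for the estimation error. Vituri and Feder \cite{Vituri} also treat deep fades separately in a volume argument, in a converse for infinite constellations. Lemma~\ref{lem:interp} is a noisy form of the sampling theorem, and its conclusion also follows from the formula used in \cite{AKG-MAC}. The division into three error events is the usual one for the MAC \cite{CoverThomas}.

\section{Proof of Achievability}
\label{sec:direct}

There is nothing to prove if $\alpha=0$, so let $L=L^*>\nt$. By the symmetry of the codebooks, we may assume that the pair $(1,1)$ is sent, so that $\X_k=\X_k(1,1)$.

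\subsection*{\underline{Two Lemmas}}

\begin{lemma}
\label{lem:interp}
For every $\SNR>0$ and all sufficiently large $T$,
\begin{equation*}
\Ex\bigl|H_k(r,t)-\hat H_k(r,t)\bigr|^2\leq\frac{2}{\SNR}
\quad\text{for all } k\in\cD,\ r,\ t.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For arbitrary weights in \eqref{eq:estimator}, put $P(\lambda)=\sum_j a_je^{i2\pi jL\lambda}$. By \eqref{eq:channel} and \eqref{eq:psd}, the mean-squared error is
\begin{equation}
\label{eq:mse}
\int_{-\lambda_D}^{\lambda_D}\bigl|e^{i2\pi\ell\lambda}-P(\lambda)\bigr|^2f_H(\lambda)\,d\lambda+\frac{\sum_j|a_j|^2}{\SNR}.
\end{equation}
Let $g$ be the function of period $1/L$ that equals $e^{i2\pi\ell\lambda}$ on $[-\frac1{2L},\frac1{2L})$. Take for $P$ the average of the symmetric partial sums of orders $0,\dots,T-1$ of its Fourier series. By Fej\'er's theorem \cite[Ch.~I]{Katznelson}, $|P|\leq\sup|g|=1$, and $P\to g$ at every continuity point of $g$ as $T\to\infty$.

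Since $|P|\leq 1$, Parseval's identity gives $\sum_j|a_j|^2\leq1$. Since $\lambda_D\leq\frac1{2L}$, the integral in \eqref{eq:mse} tends to zero by dominated convergence. For large $T$ it is thus at most $1/\SNR$ for each of the finitely many values of $\ell$. The optimal weights do at least as well.
\end{IEEEproof}

\begin{lemma}
\label{lem:lln}
Fix $\SNR$ and $T$. Let $\phi_k=\phi(\HH_k,\hat\HH_k,\X_k,\Z_k)$ for a measurable $\phi\geq0$. If $\Ex\phi_k<c$ for all $k\in\cD$, then $\Pr\{\sum_{k\in\cD}\phi_k\leq cn\}\to1$ as $n\to\infty$.
\end{lemma}
\begin{IEEEproof}
Let $b_j=\int e^{i2\pi j\lambda}\sqrt{f_H(\lambda)}\,d\lambda$, and let $\mathbb U_k$ be i.i.d.\ standard Gaussian matrices. By Parseval's identity, the entries of $\sum_jb_j\mathbb U_{k-j}$ have covariance \eqref{eq:psd}, so we may take this Gaussian process to be $\HH_k$. Extend the i.i.d.\ data vectors to all frames. Grouped by frames, the variables $(\mathbb U_k,\X_k,\Z_k)$ then form a two-sided i.i.d.\ sequence.

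The sum of $\phi_k$ over the data slots of frame $j$ is a fixed function of the $j$th shift of this sequence, and its mean is less than $c(L-\nt)$. By the ergodic theorem \cite[Ch.~6]{Durrett}, the average of an integrable function over $B$ successive shifts of an i.i.d.\ sequence converges almost surely to its mean as $B\to\infty$. The claim follows because $n=B(L-\nt)$.
\end{IEEEproof}

\subsection*{\underline{The Three Error Events}}

Fix a nonempty $S\subseteq\{1,2\}$ and $0<\varepsilon<1/2$. Say that $m$ has \emph{type} $S$ if $m_s\neq1$ exactly for $s\in S$. Let $\mathcal E_S$ be the event that $D(m)\leq D(1,1)$ for some $m$ of type $S$, and put
\begin{equation*}
R_S\triangleq\sum_{s\in S}R_s,\qquad d=d_S\triangleq\min\Bigl(\nr,\sum_{s\in S}\nts\Bigr).
\end{equation*}
Select $d$ receive antennas and $d$ transmit antennas of users in $S$. Let $\GG_k$ and $\hat\GG_k$ be the corresponding $d\times d$ submatrices of $\HH_k$ and $\hat\HH_k$. Write $\sigma(\mathsf G)\triangleq\min_{\|\bm v\|=1}\|\mathsf G\bm v\|$.

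The matrix $\GG_k$ is almost surely invertible, and its law depends on neither $k$ nor $\SNR$. We can therefore fix $\delta>0$ with $\Pr\{\sigma(\GG_k)<2\delta\}\leq\varepsilon/2$. Set
\begin{equation*}
c\triangleq2\nr(\nt+1),\qquad K\triangleq 2ec/\delta^2 .
\end{equation*}
Now fix any $\SNR>\max\bigl(K,4d^2/(\varepsilon\delta^2)\bigr)$, and then any $T$ for which Lemma~\ref{lem:interp} holds.

\emph{Step 1: The true metric is small and deep fades are rare.}
The standard Gaussian vector $\X_k$ is independent of $(\HH_k,\hat\HH_k,\Z_k)$. By Lemma~\ref{lem:interp}, each term of $D(1,1)$ thus has mean
\begin{equation*}
\nr+\SNR\,\Ex\|\HH_k-\hat\HH_k\|_F^2\leq\nr+2\nr\nt<c,
\end{equation*}
where $\|\cdot\|_F$ is the Frobenius norm. Moreover, $\sigma(\hat\GG_k)\geq\sigma(\GG_k)-\|\GG_k-\hat\GG_k\|_F$, so Lemma~\ref{lem:interp} and Markov's inequality give
\begin{equation*}
\Pr\{\sigma(\hat\GG_k)<\delta\}\leq\frac\varepsilon2+\frac{2d^2}{\delta^2\,\SNR}<\varepsilon .
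\end{equation*}
Let $\cJ\triangleq\{k\in\cD\colon\sigma(\hat\GG_k)\geq\delta\}$. Applying Lemma~\ref{lem:lln} to the terms of $D(1,1)$ and to the indicators of $k\notin\cJ$, we find that
\begin{equation*}
\cA\triangleq\bigl\{D(1,1)\leq cn\ \text{ and }\ |\cJ|\geq(1-\varepsilon)n\bigr\}
\end{equation*}
has probability tending to one as $n\to\infty$.

\emph{Step 2: A winning competitor lies in a small ball.}
Fix $m$ of type $S$, and let $\V_k\in\mathbb C^d$ hold the entries of $\X_k(m)$ on the selected transmit antennas. Condition on the fading, the noise, the transmitted codewords and all other entries of the $\X_k(m)$. This determines $\cJ$ and whether $\cA$ occurs; suppose that it does. The $\V_k$ belong to codewords that were not sent, so they remain i.i.d.\ standard Gaussian.

In \eqref{eq:metric}, keep only the times in $\cJ$ and the selected receive antennas. For certain vectors $\bm u_k$ fixed by the conditioning, and with $\bm v_k=\hat\GG_k^{-1}\bm u_k$, this gives
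\begin{align*}
D(m)&\geq\SNR\sum_{k\in\cJ}\|\bm u_k-\hat\GG_k\V_k\|^2\\
&\geq\delta^2\,\SNR\sum_{k\in\cJ}\|\bm v_k-\V_k\|^2 .
\end{align*}
Hence $D(m)\leq D(1,1)$ forces $(\V_k)_{k\in\cJ}$ into a fixed ball of squared radius $cn/(\delta^2\SNR)$ in $\mathbb C^N$, where $N=d|\cJ|$.

A ball of radius $\varrho$ in $\mathbb C^N$ has volume $\pi^N\varrho^{2N}/N!$, and the standard Gaussian density is at most $\pi^{-N}$. Since $N!\geq(N/e)^N$ and $N\geq(1-\varepsilon)dn\geq n/2$, the conditional probability of $D(m)\leq D(1,1)$ is at most
\begin{equation}
\label{eq:ball}
\Bigl(\frac{ecn}{N\delta^2\,\SNR}\Bigr)^{N}\leq\Bigl(\frac{K}{\SNR}\Bigr)^{(1-\varepsilon)dn}.
\end{equation}

\emph{Step 3: The union bound.}
There are at most $e^{n'R_S}$ pairs of type $S$, so
\begin{equation*}
\Pr(\mathcal E_S)\leq\Pr(\cA^{\mathrm c})+e^{n'R_S}\Bigl(\frac{K}{\SNR}\Bigr)^{(1-\varepsilon)dn}.
\end{equation*}
By \eqref{eq:fraction}, this vanishes as $n\to\infty$ whenever
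\begin{equation}
\label{eq:rate}
R_S<(1-\varepsilon)\,\alpha\,d_S\log\frac{\SNR}{K}.
\end{equation}

Finally, let a nonnegative pair $(\Pi_1,\Pi_2)$ satisfy \eqref{eq:region} strictly. Choose $\varepsilon$ so that $\sum_{s\in S}\Pi_s<(1-\varepsilon)\alpha d_S$ for all three sets $S$. As $K$ does not depend on the SNR, the rates $R_s=\Pi_s\log\SNR$ satisfy the three conditions \eqref{eq:rate} at every sufficiently large SNR. The same $T$ serves for all $S$, and every decoding error lies in some $\mathcal E_S$. Thus $(\Pi_1,\Pi_2)$ is achievable, and taking the closure gives all of \eqref{eq:region}.\hfill$\blacksquare$

\section{Proof of the Converse}
\label{sec:converse}

Fix $L>\nt$. Let $\SNR\geq1$, and let $(R_1,R_2)$ be achievable with some window $T$.

\subsection*{\underline{Pilot Period $L\leq L^*$}}

We follow the idea of \cite[Rem.~1]{AKG-MAC}. Reveal to the receiver the codebooks, the fading and the messages of the users outside $S$. Let $\HH_{S,k}$ and $\X_{S,k}$ be the parts of $\HH_k$ and $\X_k$ that belong to users in $S$. Fano's inequality and the subadditivity of the differential entropy $h$ give
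\begin{align*}
n'&R_S-o(n)\\
&\leq\sum_{k\in\cD}\Bigl(h\bigl(\sqrt{\SNR}\,\HH_{S,k}\X_{S,k}+\Z_k\bigm|\HH_k\bigr)-h(\Z_k)\Bigr)\\
&=n\,\Ex\log\det\bigl(\mathsf I+\SNR\,\HH_{S,0}\HH_{S,0}^\dagger\bigr)\\
&\leq n\,d_S\log(1+\nr\nt\SNR).
\end{align*}
The last step uses Jensen's inequality and the fact that $\HH_{S,0}\HH_{S,0}^\dagger$ has at most $d_S$ nonzero eigenvalues, each at most $\|\HH_0\|_F^2$. Since $1-\nt/L\leq\alpha$, the bounds \eqref{eq:region} follow from \eqref{eq:fraction}.

\subsection*{\underline{Pilot Period $L>L^*$}}

We show that the rates are bounded uniformly in $\SNR$ and $T$. As observed in \cite{AKG-journal}, aliasing keeps the estimation error away from zero. Indeed, the interval $\Lambda=(1/L-\lambda_D,\lambda_D)$ is now nonempty. The function $P$ in \eqref{eq:mse} has period $1/L$, so the values of $e^{i2\pi\ell\lambda}-P(\lambda)$ at $\lambda$ and $\lambda-1/L$ are at distance $2\sin(\pi\ell/L)$. Their squared moduli thus sum to at least $2\sin^2(\pi/L)$. Integrating over $\Lambda$ shows that \eqref{eq:mse} is at least
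\begin{equation*}
\gamma\triangleq\sin^2\Bigl(\frac\pi L\Bigr)\int_\Lambda\min\bigl(f_H(\lambda),f_H(\lambda-\tfrac1L)\bigr)\,d\lambda>0 .
\end{equation*}

Different entries of $\HH_k$ are estimated from independent observations. By the orthogonality principle, the entries of $\HH_k-\hat\HH_k$ are therefore independent Gaussians, independent of $\hat\HH_k$. Given $(\X_k,\hat\HH_k)$, the entries of $\Y_k$ are then independent Gaussians of variance at least $\gamma\,\SNR\|\X_k\|^2$. Their unconditional variance is $1+\nt\SNR$. Hence
\begin{equation}
\label{eq:mi}
I(\X_k;\Y_k\mid\hat\HH_k)\leq C\triangleq\nr\,\Ex\log\frac{1+\nt}{\gamma\|\X_k\|^2}<\infty .
\end{equation}

Consider user~1, and assume again that $(1,1)$ is sent. Put $O_k=(\Y_k,\hat\HH_k,\X_{2,k})$. Since $\X_{1,k}$ is independent of $(\hat\HH_k,\X_{2,k})$, \eqref{eq:mi} gives $I(\X_{1,k};O_k)\leq C$. Write the $k$th term of $D(1,1)$ as $\Delta(\X_{1,k},O_k)$. For a standard Gaussian $\X'\in\mathbb C^{\ntone}$, define
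\begin{equation*}
q(\bm x,o)\triangleq\Pr\{\Delta(\X',o)\leq\Delta(\bm x,o)\}.
\end{equation*}
For each $o$, the variable $q(\X',o)$ is a distribution function evaluated at its own random variable (cf.\ \cite{Elkayam}). Thus $\Pr\{q(\X',o)\leq u\}\leq u$ for $0\leq u\leq1$, and so $\Ex\, q(\X',o)^{-1/2}\leq2$.

For probability laws $\mu,\nu$ and a function $\psi\geq0$, the Donsker--Varadhan inequality states that $\Ex_\mu\psi\leq D_{\mathrm{KL}}(\mu\|\nu)+\log\Ex_\nu e^\psi$. Take for $\mu$ the law of $(\X_{1,k},O_k)$, for $\nu$ the product of its marginals, and $\psi=-\frac12\log q$. This yields
\begin{equation*}
\Ex\bigl[-\log q(\X_{1,k},O_k)\bigr]\leq C'\triangleq2(C+\log2).
\end{equation*}
By Markov's inequality, the product $Q\triangleq\prod_{k\in\cD}q(\X_{1,k},O_k)$ is at least $e^{-2C'n}$ with probability at least $1/2$.

Condition on the fading, the noise and the transmitted codewords. The events $D(m_1,1)\leq D(1,1)$, $m_1\neq1$, are then independent. Each has probability at least $Q$, since it occurs when the inequality holds term by term. If $R_1>2C'$, the number of these events grows exponentially faster than $e^{2C'n}$, and the error probability is at least $1/2-o(1)$. Hence $R_1\leq2C'$, and likewise $R_2\leq2C'$. Both pre-logs are therefore zero, which completes the proof of Theorem~\ref{th:main}.\hfill$\blacksquare$

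\end{document}
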